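# Theory and Sharp Bounds for Selection Bias under Moment Conditions via Branched Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis selected on noisy scores tends to look better than it is. Chaining bounds this selection bias using only the size of the differences between scores. We study the largest bias that is compatible with a bound on the $q$-th moments of these differences. On general metric spaces, the classical upper and lower bounds for this problem do not match. First, we show that a chaining bound is the cost of a branched transportation network, and that randomizing the network can reduce this cost. Second, we prove that the best random network gives the worst-case bias up to a universal constant, for every metric space, every law of the selected index and every $q\in[1,\infty]$. Third, we deduce two-sided bounds for expected suprema and for generalization gaps with heavy-tailed losses. Finally, we show that on $|T|$ points a deterministic network loses a factor of order $(\log|T|)^{1/q}$ in the worst case, and no more.

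## 1 Introduction

Chaining controls a stochastic process through its increments. For sub-Gaussian increments it is optimal, by the majorizing measure theorem [20]. However, scores and losses often have only a few finite moments, and then the known chaining bounds can be too large by an unbounded factor. In this paper, we determine the form of chaining that is optimal under moment conditions.

More formally, let $(T,d)$ be a finite metric space, $\mu$ a probability measure on $T$ and $\|\cdot\|$ a norm on random variables. Let $X=(X_t)_{t\in T}$ be a process and $W\sim\mu$ an index that may depend on $X$. With $W'\sim\mu$ independent of both, the objective is to determine

$$
\mathcal S(\mu)=\sup_{X,W}\ \mathbb E[X_W-X_{W'}],\quad\text{subject to}\quad \|X_s-X_t\|\le d(s,t)\ \text{ for all }s,t\in T. \tag{1}
$$

We call $\mathbb E[X_W-X_{W'}]$ the *bias*. Maximizing over $\mu$ gives the worst-case expected supremum of the process (Sect. 5.1).

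For the $L^q$ norm, this question goes back to Kolmogorov's continuity criterion. Talagrand [21] posed it for general metric spaces and Orlicz norms. He gave a necessary and a sufficient condition in terms of the masses of balls, and for power functions the two differ. Bednorz proved the majorizing measure upper bound for all Orlicz norms [3], and its converse when $d^\gamma$ is a metric for some $\gamma>1$ [4]. There is also an exact Hahn–Banach dual [22, Ch. 16], but it does not say whether any chaining argument reaches the optimum. Recent two-sided bounds with a prescribed index law concern Gaussian processes [18] and canonical processes with log-concave tails [14]. To our knowledge, the moment problem on a general metric space has remained open.

Our starting point is branched optimal transport (BOT) [6, 9], as studied by Lippmann, Fita Sanmartín and Hamprecht [17]. Shipping mass $m$ along an edge costs $m^\alpha$ times its length. This subadditive cost rewards shared routes, so optimal networks are trees, and the tree determines all flows. Chaining has the same economy of scale. An increment shared by outputs of total probability $m$ contributes at most a multiple of $m^\alpha$ times its length, where $\alpha=1-1/q$.

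**Connection to machine learning.** The objective in (1) is the exploration bias of adaptive data analysis [19]. If $X_t$ is population risk minus empirical risk, it is the expected generalization gap of an algorithm with output law $\mu$. Bounds that use the geometry of the hypothesis class typically assume light tails [1], while the heavy-tailed bounds of [16] do not use geometry. Problem (1) asks for the best bound that can follow from pairwise moments and the output law.

Our main contribution is the following answer. For $1<q<\infty$ and $1/p+1/q=1$,

$$
\frac{\mathcal B(\mu)}{384}\le\mathcal S(\mu)\le 2\,\mathcal B(\mu),\qquad
\mathcal B(\mu)=\min_{\text{random trees}}\ \sum_e d(e)\Big(\int_0^1\mathbb P(m_e>u)^p\,du\Big)^{1/p}. \tag{2}
$$

Here $m_e$ is the flow through the edge $e$. For a deterministic tree, the sum is the BOT cost with $\alpha=1/p$. Theorem 4.2 proves (2) and its analogues for $q\in\{1,\infty\}$ and for several other families of norms. We also derive a matching formula in terms of minimum spanning trees, apply the result to learning algorithms, and determine how much randomization gains.

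## 2 Trees and flows in chaining bounds

For an integrable random variable $Y$, let $Y^*$ be the decreasing rearrangement of $|Y|$ on $(0,1)$, extended by zero. Put
$$K(m,Y)=\int_0^m Y^*(u)\,du .$$
We use the following standard facts [5]. The function $K$ is concave and nondecreasing in $m$, and subadditive in $Y$. It does not increase under conditional expectation, and $\mathbb E[|Y|1_A]\le K(\mathbb P(A),Y)$.

Functions on $(0,1)$ are regarded as random variables. We assume throughout that $0<\|1\|<\infty$ and that

$$
K(\cdot,Y)\le K(\cdot,Y')\quad\Longrightarrow\quad\|Y\|\le\|Y'\|. \tag{3}
$$

This holds for all $L^q$ and Orlicz norms. It also holds for the *tail norms*, or Marcinkiewicz norms,
$$\|Y\|_H=\sup_{0<m\le1}K(m,Y)/H(m),$$
where $H$ is positive, concave and nondecreasing on $(0,1]$, and $H(0):=0$. For instance, $H(m)=m\sqrt{\ln(e/m)}$ describes sub-Gaussian tails. The choice $H(m)=m^\alpha$ gives $L^1$ for $\alpha=0$, weak $L^q$ for $\alpha=1-1/q\in(0,1)$, and $L^\infty$ for $\alpha=1$.

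Let $\tau$ be a spanning tree of $T$. Points of zero mass serve as branching points. Removing an edge $e$ splits $T$ in two parts. Let $A_e$ be the part of smaller mass, and call $m_e=\mu(A_e)$ the *flow* through $e$. Pairs $e\notin\tau$ have $m_e=0$. Similar unrooted weights define central spanning trees [8].

For $e=\{s,t\}\in\tau$ with $s\in A_e$, write $\Delta_eX=X_s-X_t$. Telescoping along the tree gives
$$X_W-X_{W'}=\sum_{e\in\tau}\Delta_eX\,\big(1_{A_e}(W)-1_{A_e}(W')\big).$$
Both indicators have mean $m_e$, so

$$
\mathbb E[X_W-X_{W'}]\le2\sum_{e\in\tau}K(m_e,\Delta_eX). \tag{4}
$$

This inequality holds for every tree. We may therefore average it over trees before using the norm constraint.

**Definition 2.1.** Let $\mathcal Y$ be the convex set of nonnegative, nonincreasing functions $y$ on $(0,1)$ with $\|y\|\le1$. The *randomized branched transport cost* is
$$
\mathcal B(\mu)=\min\ \sum_e d(e)\,\sup_{y\in\mathcal Y}\int_0^1y(u)\,\mathbb P(m_e>u)\,du .
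$$
The minimum is over all laws of a random spanning tree, and the sum is over all pairs in $T$.

For $L^q$ this is the expression in (2), by Hölder's inequality and its equality case. In general the integral equals $\mathbb E K(m_e,y)$, so averaging (4) yields

$$
\mathcal S(\mu)\le2\,\mathcal B(\mu). \tag{5}
$$

Let $\delta$ be the smallest positive atom of $\mu$. For a tail norm, the supremum in Def. 2.1 equals $\mathbb E H(m_e)$, attained by the derivative of $\min\{H(m),mH(\delta)/\delta\}$. Randomization then gains nothing, and

$$
\mathcal B(\mu)=\min_\tau\sum_e d(e)H(m_e). \tag{6}
$$

For other norms, each edge may have its own cost function. Given a family $\mathbf y=(y_e)$ in $\mathcal Y$, put
$$c_e(m)=d(e)K(m,y_e),\qquad \mathcal C_{\mathbf y}(\tau)=\sum_e c_e(m_e).$$
The cost of an arbitrary flow $f$ on the complete graph is $\sum_e c_e(|f_e|)$. The next lemma, proved in App. A, lets us work with such flows.

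**Lemma 2.2.** **(a)** $\mathcal B(\mu)=\sup_{\mathbf y}\min_\tau\mathcal C_{\mathbf y}(\tau)$. **(b)** Every flow that moves $\mu$ to a single point costs at least $\min_\tau\mathcal C_{\mathbf y}(\tau)$.

## 3 Geometric construction of biased processes

To reverse (5), we need processes with large bias. Let $W_1,W_2,\dots$ be independent with law $\mu$. For a pseudometric $\rho$ on $T$, let $\mathrm{MST}_\rho(N)$ be the length of a minimum spanning tree of $W_1,\dots,W_N$. Put
$$M(\rho,N)=\frac1N\,\mathbb E\,\mathrm{MST}_\rho(N).$$

### 3.1 Construction for a single scale

We grow balls around the sample points and share each cluster equally among its members. This is the cost-sharing rule for spanning trees used by Jain and Vazirani [15].

Fix $N\ge2$ and a number $\Lambda$ larger than the $\rho$-diameter of $T$. For $r>0$, join indices $i,i'\le N$ if $\rho(W_i,W_{i'})<2r$. Let $C_i(r)$ be the connected component of $i$. For a component $C$, put
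$$U_C(r)=\{t\in T:\rho(t,W_i)<r\text{ for some }i\in C\}.$$
These sets are disjoint for distinct components. Define
$$
g_i(t)=\int_0^\Lambda\frac{1\{t\in U_{C_i(r)}(r)\}}{|C_i(r)|}\,dr .
$$

Consider two points $s,t$ at distances $a\le a'$ from the sample, and let $r_0=(a+a'+\rho(s,t))/2\ge a'$. The number of sets $U_C(r)$ containing exactly one of $s,t$ is zero for $r\le a$, one for $a<r\le a'$, and at most two for $a'<r\le r_0$. For $r>r_0$ it is zero, because the sample points nearest to $s$ and $t$ then lie in one component. Hence

$$
\sum_{i=1}^N|g_i(s)-g_i(t)|\le(a'-a)+2(r_0-a')=\rho(s,t). \tag{7}
$$

By Kruskal's algorithm, the number of components at radius $r$ is one plus the number of minimum spanning tree edges of length at least $2r$. Integrating over $r$, and using disjointness for the second statement, gives

$$
\sum_ig_i(W_i)=\Lambda+\tfrac12\mathrm{MST}_\rho(N),\qquad \sum_ig_i(t)\le\Lambda\quad\text{for all }t. \tag{8}
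$$

Now take $X=g_1$ and $W=W_1$. By (7) and exchangeability, $|X_s-X_t|\le\rho(s,t)$ and $\mathbb E|X_s-X_t|\le\rho(s,t)/N$. By (8) and exchangeability, the bias is at least $M(\rho,N)/2$. We have proved:

**Lemma 3.1.** There is a process $X$ whose bias at $W=W_1$ is at least $M(\rho,N)/2$, and which satisfies $K(m,X_s-X_t)\le\rho(s,t)\min\{m,1/N\}$ for all $m,s,t$.

### 3.2 Construction for a ladder of scales

Given $b_j\in(0,1]$, we always write $N_j=\lfloor1/b_j\rfloor+1$, so that $1/b_j<N_j\le2/b_j$. Let $\rho_0,\dots,\rho_J$ be pseudometrics, and add the processes of Lem. 3.1 for the pairs $(\rho_j,N_j)$. They share the index $W_1$, so their biases add. By subadditivity, the sum $X$ satisfies
$$
K(m,X_s-X_t)\le\sum_j\rho_j(s,t)\min\{m,b_j\}=K\Big(m,\sum_j\rho_j(s,t)1_{(0,b_j]}\Big).
$$
Together with (3), this gives:

**Lemma 3.2.** If $\big\|\sum_j\rho_j(s,t)1_{(0,b_j]}\big\|\le\kappa\,d(s,t)$ for all $s,t$, then $\sum_jM(\rho_j,N_j)\le2\kappa\,\mathcal S(\mu)$.

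The scales must be adapted to the norm.

**Definition 3.3.** A *ladder* is a sequence $1=b_0\ge u_1\ge b_1\ge\dots\ge b_J\ge u_{J+1}>0$. With the convention $u_0=0$, put
$$
\lambda_j(y)=\frac{K(u_j,y)}{b_j}+\frac{K(u_{j+1},y)}{u_{j+1}},\qquad 0\le j\le J.
$$
The norm has *ladder constant* $\kappa$ if, for every $\delta\in(0,1]$, some ladder with $u_{J+1}\le\delta$ satisfies $\big\|\sum_j\lambda_j(y)1_{(0,b_j]}\big\|\le\kappa$ for all $y\in\mathcal Y$.

This property concerns the norm alone. It is verified for four families in App. B.

**Proposition 3.4.**

- **(a)** For $1<q<\infty$, the $L^q$ norm has ladder constant $16$.
- **(b)** Every tail norm, including $L^1$ and $L^\infty$, has ladder constant $20$.
- **(c)** Every Lorentz norm $\int Y^*d\psi$ has ladder constant $20$. Here $\psi$ is positive, concave and nondecreasing on $(0,1]$, with $\psi(0+)=0$.
- **(d)** An Orlicz norm has a finite ladder constant if its Young function and the conjugate function both satisfy the doubling condition $\Delta_2$.

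## 4 Construction of cheap branched networks

We now build a network whose cost is controlled by the spanning trees of Sect. 3. Aggregating mass in layers is due to Guha, Meyerson and Munagala [11], and choosing the layers by sampling to Gupta, Kumar and Roughgarden [12]. Related results show that single-sink network design has a bounded integrality gap [23] and admits one tree that is good for all concave costs [10]. These works use the same cost function on every edge, as in (6). Moment conditions require a different one on each edge, so we use a different metric in each layer.

Fix $\mathbf y$ and a ladder with $u_{J+1}\le\delta$, where $\delta$ is the smallest positive atom of $\mu$. For $1\le j\le J+1$, let $D_j$ be the shortest-path pseudometric on $T$ with edge weights $c_e(u_j)/u_j$. Concavity and monotonicity give
$$D_j\le D_{j+1},\qquad c_e(m)\le\max\{m,u_j\}\,c_e(u_j)/u_j .$$
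Thus mass $m$ can be shipped from $s$ to $t$ at cost at most

$$
\max\{m,u_j\}\,D_j(s,t). \tag{9}
$$

Each $c_e$ is subadditive and nondecreasing. A superposition of shipments therefore costs at most the sum of their costs.

### 4.1 Transport within one layer

Let $\nu$ be a signed measure of total mass zero on a set $V\subset T$. Write $\|\nu\|_j$ for the ordinary optimal transport cost between its positive and negative parts under $D_j$. Let $\ell_j(V)$ be the length of a minimum spanning tree of $V$ under $D_j$. We first collect the mass into full loads, in the spirit of [13].

Root this spanning tree and eliminate its leaves one at a time. Each leaf passes an amount in $[0,u_j)$ to its parent, chosen so that its remaining charge is an integer multiple of $u_j$. The charge left at the root is also such a multiple, since the total is zero. By (9), these shipments cost at most $u_j\ell_j(V)$.

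The remaining measure $\nu'$ satisfies $\|\nu'\|_j\le\|\nu\|_j+u_j\ell_j(V)$. By integrality of the transportation problem, it has an optimal plan whose shipments are multiples of $u_j$. By (9), this plan can be carried out at cost at most $\|\nu'\|_j$. This proves:

**Lemma 4.1.** Some flow with divergence $\nu$ costs at most $2u_j\ell_j(V)+\|\nu\|_j$.

### 4.2 Matching the network with a process

Let $V_j=\{W_1,\dots,W_{N_j-1}\}$. These sets are nested, and $V_0=\{W_1\}$. Let $\pi_j$ map each point to a $D_{j+1}$-nearest point of $V_j$. Write $\mu_j$ for the image of $\mu$ under $\pi_j$, and put
$$r_j=\sum_w\mu(w)D_{j+1}(w,V_j).$$

We move $\mu$ to $W_1$ through the measures $\mu_J,\mu_{J-1},\dots,\mu_0$. Every positive atom of $\mu$ has mass at least $u_{J+1}$, so by (9) the step from $\mu$ to $\mu_J$ costs at most $r_J$. The measure $\mu_j-\mu_{j-1}$ is supported on $V_j$. Since $D_j\le D_{j+1}$, it satisfies $\|\mu_j-\mu_{j-1}\|_j\le r_j+r_{j-1}$. Lemmas 4.1 and 2.2(b) now give, for every realization of the sample,

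$$
\min_\tau\mathcal C_{\mathbf y}(\tau)\le2\sum_{j=1}^Ju_j\ell_j(V_j)+2\sum_{j=0}^Jr_j. \tag{10}
$$

Define the pseudometrics $\rho_0=D_1$ and $\rho_j=(u_j/b_j)D_j+D_{j+1}$ for $j\ge1$. A single edge is a path, so

$$
\rho_j(e)\le d(e)\,\lambda_j(y_e)\quad\text{for every pair }e. \tag{11}
$$

Both sums in (10) can be bounded through $\rho_j$. First, deleting a point at most doubles the length of a minimum spanning tree, by shortcutting a tour around the tree. Hence
$$
\mathbb E\,u_j\ell_j(V_j)\le b_j\,\mathbb E\,\mathrm{MST}_{\rho_j}(N_j-1)\le2b_jN_j\,M(\rho_j,N_j)\le4M(\rho_j,N_j).
$$
Second, the nearest-neighbor distances of $N_j$ points sum to at most twice the length of their minimum spanning tree. By exchangeability,
$$
\mathbb E\,r_j\le\mathbb E\,\rho_j(W_{N_j},V_j)\le2M(\rho_j,N_j).
$$
Taking expectations in (10), we obtain

$$
\min_\tau\mathcal C_{\mathbf y}(\tau)\le12\sum_{j=0}^JM(\rho_j,N_j). \tag{12}
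$$

Now let the ladder be the one from Def. 3.3. By (11), Lem. 3.2 applies, so the right side of (12) is at most $24\kappa\,\mathcal S(\mu)$. Since $\mathbf y$ was arbitrary, Lem. 2.2(a) and (5) yield the main result.

**Theorem 4.2.** Let the norm have ladder constant $\kappa$. For every finite metric space and every law $\mu$,
$$
\frac{\mathcal B(\mu)}{24\kappa}\le\mathcal S(\mu)\le2\,\mathcal B(\mu).
$$
In particular, (2) holds for all $1<q<\infty$. For every tail norm, $\mathcal S(\mu)$ lies between $1/480$ and $2$ times the deterministic cost (6).

The two ends of the BOT family thus acquire a statistical meaning. With bounded increments, the worst bias is comparable to the optimal transport cost from $\mu$ to its best center. With integrable increments, it is comparable to the length of a shortest Steiner tree of the support.

The proof also gives a formula in which the metric is split among the scales (App. B).

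**Corollary 4.3.** Consider the $L^q$ norm with $1<q<\infty$, and put $b_j=2^{-(p+q)j}$. Let
$$
\mathcal M(\mu)=\sup\ \sum_j b_j^{1/p}\ \mathbb E\,\mathrm{MST}_{d_j}(N_j),
$$
where the supremum is over finite sequences of pseudometrics $d_0,d_1,\dots$ with $\sum_jd_j^{\,q}\le d^{\,q}$. Then $\mathcal M(\mu)/8\le\mathcal S(\mu)\le192\,\mathcal M(\mu)$.

## 5 Generalization to suprema and learning algorithms

### 5.1 Expected suprema on arbitrary metric spaces

Let $T$ now be any metric space. For finitely supported $\mu$, define $\mathcal B(\mu)$ as the infimum of the cost in Def. 2.1 over all finite subsets of $T$ that contain the support. Theorem 4.2 remains valid by compactness (App. A). Put
$$
\mathcal S(T)=\sup_X\ \sup_{F\subset T\text{ finite}}\ \mathbb E\max_{s,t\in F}(X_s-X_t),
$$
where $X$ satisfies the constraint in (1). Clearly $\mathcal S(\mu)\le\mathcal S(T)$.

Conversely, multiply $X$ by an independent uniform sign $\sigma$. The process $\sigma X$ is centered and satisfies the same constraint. Its bias at a maximizer over $F$ is
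$$\mathbb E\max_{t\in F}\sigma X_t=\tfrac12\,\mathbb E\max_{s,t\in F}(X_s-X_t).$$
Thus $\mathcal S(T)\le2\sup_\mu\mathcal S(\mu)$, and we obtain:

**Theorem 5.1.** For every metric space and every norm with ladder constant $\kappa$,
$$
\frac1{24\kappa}\sup_\mu\mathcal B(\mu)\le\mathcal S(T)\le4\sup_\mu\mathcal B(\mu),
$$
where $\mu$ ranges over the finitely supported probability measures.

### 5.2 Generalization gaps for heavy-tailed losses

Let $T$ be finite, $1\le q\le2$ and $\alpha=1-1/q$. Consider data $Z$ and a loss with $\|\ell(s,Z)-\ell(t,Z)\|_q\le d(s,t)$. Let $R$ be the population risk and $R_n$ the empirical risk on $n$ independent observations. Define $\mathcal G_n(\mu)$ as the supremum of $\mathbb E[R(W)-R_n(W)]$ over all such integrable losses, all data distributions, and all algorithms whose output $W$ has law $\mu$.

The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_iY_i|^q\le2\sum_i\mathbb E|Y_i|^q$ for independent centered variables. Centering at most doubles an $L^q$ norm. The centered process $R-R_n$ therefore has increments of norm at most $4n^{-\alpha}d(s,t)$, which gives $\mathcal G_n(\mu)\le4n^{-\alpha}\mathcal S(\mu)$.

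For the converse, let $(X,\widetilde W)$ be feasible in (1) with bias $\beta\ge0$. Let $\xi$ be an independent Bernoulli variable of mean $1/n$. Set
$$Z=(\xi,X,\widetilde W),\qquad \ell(t,Z)=-n^{1/q}\xi X_t .$$
This loss satisfies the moment condition. The algorithm outputs $\widetilde W_I$, where $I$ is the first index with $\xi_I=1$, or $I=1$ if there is none. Its output has law $\mu$.

Condition on $\xi_1,\dots,\xi_n$. For $i\ne I$, the $i$-th copy of $X$ evaluated at the output has mean $\mathbb EX_{W'}$. For $i=I$, the mean is larger by $\beta$. The expected gap is therefore $n^{-\alpha}\beta\,\big(1-(1-1/n)^n\big)$.

**Theorem 5.2.** For $1\le q\le2$ and every $n\ge1$,
$$
(1-1/e)\,n^{-\alpha}\mathcal S(\mu)\le\mathcal G_n(\mu)\le4n^{-\alpha}\mathcal S(\mu).
$$
Hence the worst generalization gap equals $n^{-\alpha}\mathcal B(\mu)$ up to universal constants.

## 6 The price of a single tree

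Let $T$ be finite, $1<q<\infty$ and $\alpha=1/p$. The best deterministic tree in (2) has the usual BOT cost
$$\mathcal C_\alpha(\mu)=\min_\tau\sum_ed(e)\,m_e^\alpha .$$
We compare it with an optimal random tree by discarding rare large flows.

Put $\eta=|T|^{-2}$ and $G_e(u)=\mathbb P(m_e>u)$, and let $\bar m_e=\min\{u\ge0:G_e(u)\le\eta\}$. By a union bound, with probability at least $1/2$ all pairs satisfy $m_e\le\bar m_e$. Therefore
$$
\mathcal C_\alpha(\mu)\le2\sum_ed(e)\,\mathbb E\min\{m_e,\bar m_e\}^\alpha=2\sum_ed(e)\int_0^{\bar m_e}\alpha\,G_e(u)\,u^{-1/q}\,du .
$$
Split each integral at $\eta^p\bar m_e$. The lower part is at most $\eta\,\bar m_e^{\alpha}\le\|G_e\|_p$, because $G_e>\eta$ on $[0,\bar m_e)$. By Hölder's inequality, the upper part is at most
$$\alpha\,\|G_e\|_p\,\big(p\ln(1/\eta)\big)^{1/q}\le\|G_e\|_p\,(2\ln|T|)^{1/q}.$$
This proves the first claim below. The second is proved in App. C.

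**Theorem 6.1.** For the $L^q$ norm with $1<q<\infty$,
$$
\mathcal B(\mu)\le\mathcal C_\alpha(\mu)\le2\big(1+(2\ln|T|)^{1/q}\big)\,\mathcal B(\mu).
$$
For every such $q$ there are a constant $c_q>0$ and arbitrarily large instances with $\mathcal C_\alpha(\mu)\ge c_q(\ln|T|)^{1/q}\,\mathcal B(\mu)>0$.

## 7 Conclusions

We have determined, up to universal constants, the worst-case selection bias and expected supremum under a moment condition on the increments, for every metric space. The answer is a branched transport cost in which the tree may be random. Under tail conditions a deterministic tree suffices. Under moment conditions it can lose a factor of order $(\log|T|)^{1/q}$.

Two questions are not settled here. For an arbitrary Young function, the upper bound (5) holds, but our lower bound requires a finite ladder constant. Also, the dependence on the sample size in Theorem 5.2 is determined only for $q\le2$.

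## References

1. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
2. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
3. W. Bednorz. A theorem on majorizing measures. *Ann. Probab.*, 2006.
4. W. Bednorz. Majorizing measures on metric spaces. *C. R. Math.*, 2010.
5. C. Bennett, R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.
6. M. Bernot, V. Caselles, J.-M. Morel. *Optimal Transportation Networks: Models and Theory*. Springer, 2008.
7. Yu. Brudnyi, N. Krugljak. *Interpolation Functors and Interpolation Spaces*. North-Holland, 1991.
8. E. Fita Sanmartín, C. Schnörr, F. A. Hamprecht. The central spanning tree problem. arXiv:2404.06447, 2024.
9. E. N. Gilbert. Minimum cost communication networks. *Bell Syst. Tech. J.*, 1967.
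10. A. Goel, I. Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. *Theory of Computing*, 2012.
11. S. Guha, A. Meyerson, K. Munagala. A constant factor approximation for the single sink edge installation problem. *STOC*, 2001.
12. A. Gupta, A. Kumar, T. Roughgarden. Simpler and better approximation algorithms for network design. *STOC*, 2003.
13. R. Hassin, R. Ravi, F. S. Salman. Approximation algorithms for a capacitated network design problem. *Algorithmica*, 2004.
14. X. Hu, H. Wang, X. Wu. Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959, 2026.
15. K. Jain, V. Vazirani. Applications of approximation algorithms to cooperative games. *STOC*, 2001.
16. J. Jiao, Y. Han, T. Weissman. Dependence measures bounding the exploration bias for general measurements. *ISIT*, 2017.
17. P. Lippmann, E. Fita Sanmartín, F. A. Hamprecht. Theory and approximate solvers for branched optimal transport with multiple sources. *NeurIPS*, 2022.
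18. J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.
19. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
20. M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
21. M. Talagrand. Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.*, 1990.
22. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
23. K. Talwar. The single-sink buy-at-bulk LP has constant integrality gap. *IPCO*, 2002.

## Appendix overview

- **A. Minimax, acyclicity and compactness:** proof of Lem. 2.2 and the extension to infinite spaces.
- **B. Ladders for specific norms:** proofs of Prop. 3.4 and Cor. 4.3.
- **C. Non-optimality of deterministic trees:** the instances in Theorem 6.1.

## A Minimax, acyclicity and compactness

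**Proof of Lem. 2.2(a).** By definition, $\mathcal B(\mu)$ is the minimum, over laws of $\tau$, of $\sup_{\mathbf y}\mathbb E\,\mathcal C_{\mathbf y}(\tau)$. On $\mathcal Y$ we have $K(m,y)=\int_0^my$, which is linear in $y$. It is at most $1/\|1\|$, by (3) applied to the constant $\int_0^1y$. The vectors $(\mathcal C_{\mathbf y}(\tau))_\tau$ thus form a bounded convex set in a finite-dimensional space. The minimax theorem exchanges the minimum and the supremum. ∎

**Proof of Lem. 2.2(b).** This is the usual acyclicity argument for BOT [6]. Suppose the support of the flow contains a cycle, and add a circulation of size $\theta$ around it. Consider the maximal closed interval of values $\theta$ on which no edge flow changes sign. It contains $0$ and has at least one finite endpoint.

On this interval the cost is concave and nonnegative, so it is minimized at a finite endpoint. There, at least one edge leaves the support. Repeating this step gives a flow on a forest at no greater cost.

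Extend the forest to a spanning tree. By conservation, each edge carries the mass of the side that does not contain the destination. This mass is at least $m_e$, and $c_e$ is nondecreasing. ∎

**Theorem 4.2 for infinite $T$.** The upper bound follows by restricting the process to finite subsets. For the lower bound, fix $v<\mathcal B(\mu)/(24\kappa)$ and $o\in\operatorname{supp}\mu$. Every finite $F\supset\operatorname{supp}\mu$ carries a feasible process of bias at least $v$.

Replace this process by $x_t=\mathbb E[X_t-X_o\mid W]$, and put $x_t=0$ outside $F$. This preserves the bias and does not increase the increment norms on $F$. Each $x_t$ lies in the ball of radius $d(o,t)$ of the finite-dimensional normed space of functions of $W$.

The product of these balls over $t\in T$ is compact. Its closed subsets defined by feasibility on $F$ and bias at least $v$ are nonempty and decrease as $F$ grows. Their intersection therefore contains a feasible process on all of $T$. ∎

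## B Ladders for specific norms

### B.1 Moment norms

Let $1<r<\infty$, and let $x_j\in(0,1]$ be a finite sequence with $x_{j+1}\le2^{-r}x_j$. Then, for $z_j\ge0$,

$$
\Big\|\sum_jz_j\,x_j^{-1/r}1_{(0,x_j]}\Big\|_r\le2\|z\|_{\ell_r}. \tag{13}
$$

Indeed, on $(x_{i+1},x_i]$ the function is at most $x_i^{-1/r}\sum_{j\le i}2^{j-i}z_j$, where the last interval extends to $0$. Convolution with $(2^{-k})_{k\ge0}$ has norm at most $2$ on $\ell_r$.

**Proof of Prop. 3.4(a).** Take $u_{j+1}=2^{-q}b_j$ and $b_{j+1}=2^{-p}u_{j+1}$, and stop once $u_{J+1}\le\delta$. For $y\in\mathcal Y$, put $a_0=0$ and $a_j=u_j^{-1/p}K(u_j,y)$ for $j\ge1$.

Hölder's inequality and (13) with $r=p$ give $\sum_ja_jz_j\le2\|z\|_{\ell_p}$ for all $z\ge0$. Hence $\|a\|_{\ell_q}\le2$. Since $b_j^{1/q}\lambda_j(y)=2a_j+2a_{j+1}$, we get

$$
\Big(\sum_jb_j\,\lambda_j(y)^q\Big)^{1/q}\le8. \tag{14}
$$

Applying (13) with $r=q$ and $x_j=b_j$ gives $\kappa=16$. ∎

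**Proof of Cor. 4.3.** Given $(d_j)$, put $\rho_j=b_j^{-1/q}d_j$. By (13), Lem. 3.2 applies with $\kappa=2$. Since $1/N_j\ge b_j/2$, this gives $\mathcal S(\mu)\ge\mathcal M(\mu)/8$.

Conversely, given $\mathbf y$, take the $\rho_j$ of Sect. 4.2 for the ladder above, and put $d_j=b_j^{1/q}\rho_j/8$. By (11) and (14), $\sum_jd_j^{\,q}\le d^{\,q}$. Since $1/N_j\le b_j$, inequality (12) gives $\min_\tau\mathcal C_{\mathbf y}(\tau)\le96\,\mathcal M(\mu)$. Lemma 2.2(a) and (5) finish the proof. ∎

### B.2 Tail norms and Lorentz norms

We use a discretization familiar from interpolation theory [7]. Call a positive function $H$ on $(0,1]$ *quasiconcave* if $H$ is nondecreasing and $H(m)/m$ is nonincreasing. Such a function is continuous, and $H(x)\min\{m/x,1\}\le H(m)$ for all $x$ and $m$.

Suppose that, along a decreasing sequence $(x_j)$, the value $H(x_j)$ falls by a factor of at least two at each step and $H(x_j)/x_j$ at least doubles. Summing one geometric series over $x_j\ge m$ and one over $x_j<m$ gives

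$$
\sum_jH(x_j)\min\{m/x_j,1\}\le4H(m). \tag{15}
$$

Given a quasiconcave $H$ and $\delta$, start from $b_0=1$ and repeat the following steps.

1. Let $u_{j+1}$ be the smallest $u\in[\delta,b_j]$ with $H(u)/u\le2H(b_j)/b_j$. If $u_{j+1}=\delta$, set $J=j$ and stop.
2. Let $b_{j+1}$ be the smallest $b\in[\delta,u_{j+1}]$ with $H(b)\ge H(u_{j+1})/2$.

Whenever the chosen point exceeds $\delta$, its defining inequality is an equality. So $H(b_j)/b_j$ at least doubles in each round, and the procedure stops. Moreover, $b_j>\delta$ for $j<J$, and $u_j>\delta$ for $1\le j\le J$.

It follows that (15) applies to $H$ along $b_0,\dots,b_{J-1}$. It also applies to the quasiconcave function $m/H(m)$ along $u_1,\dots,u_J$. Including the last point, $b_J$ or $u_{J+1}$ respectively, raises the constant from $4$ to at most $5$.

**Proof of Prop. 3.4(b).** If $K(\cdot,y)\le H$, the two steps give $\lambda_j(y)\le4H(b_j)/b_j$. Hence $\sum_j\lambda_j(y)\min\{m,b_j\}\le20H(m)$ for all $m\in(0,1]$. ∎

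**Proof of Prop. 3.4(c).** Use the ladder of $H(m)=m/\psi(m)$. Both the norm and the $\lambda_j$ are linear on nonnegative nonincreasing functions. Such functions are positive mixtures of indicators, so it suffices to consider $y=1_{(0,m]}$, which has norm $\psi(m)$.

The two steps give $\psi(b_j)\le2\psi(u_{j+1})$ and, for $j\ge1$, $\psi(b_j)/b_j\le2\psi(u_j)/u_j$. Therefore
$$
\sum_{j=0}^J\lambda_j(y)\,\psi(b_j)\le4\sum_{j=1}^{J+1}\psi(u_j)\min\{m/u_j,1\}\le20\,\psi(m).\qquad∎
$$

### B.3 Orlicz norms

**Proof of Prop. 3.4(d).** Under the two doubling conditions, the Boyd indices of the Orlicz space are nontrivial. By Boyd's theorem [5, Ch. 3–4], the Hardy operators
$$Py(x)=\frac1x\int_0^xy(z)\,dz,\qquad Qy(x)=\int_x^1\frac{y(z)}z\,dz$$
are then bounded on it. Take $u_j=b_j=2^{-j}$ for $j\ge1$. Then $\lambda_j(y)\le3Py(2^{-j})$. Since $Py$ is nonincreasing,
$$\sum_j\lambda_j(y)1_{(0,b_j]}\le3Py+\frac3{\ln2}\,QPy .\qquad∎$$

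## C Non-optimality of deterministic trees

We use the diamond graphs of metric embedding theory, with branching adapted to $q$. Let $n_k=2^{\lfloor(q-1)k\rfloor}$, and let $\Gamma_0$ be one directed edge of length $1$. To obtain $\Gamma_k$, replace each edge of $\Gamma_{k-1}$ by $n_k/n_{k-1}$ parallel directed paths, each with two edges of length $2^{-k}$.

Fix $L\ge2$, and let $T$ be the vertex set of $\Gamma_L$ with the undirected path metric. Then $2^L\le|T|\le2^{qL}+1$. Let $\varepsilon$ be a uniformly random edge of $\Gamma_L$, let $W$ be its tail, and let $\mu$ be the law of $W$.

A *$k$-cell* is the subgraph descending from an edge of $\Gamma_k$. Its *poles* are the endpoints of that edge. A given $k$-cell contains $\varepsilon$ with probability
$$w_k=2^{-k}/n_k\le2\cdot2^{-qk}.$$

**Upper bound on $\mathcal B(\mu)$.** For $k=L,\dots,1$, each $k$-cell holds its mass $w_k$ at its tail. On each two-edge path created at level $k$, the second cell ships its mass to the tail of the first cell. It uses a random geodesic through the first cell, choosing uniformly among the parallel paths at every finer level. Afterwards, each $(k-1)$-cell holds its mass at its tail.

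A given edge of $\Gamma_L$ is used at step $k$ with probability at most $n_k/n_L$, and the total length of $\Gamma_L$ is $n_L$. For every $\mathbf y$, the expected cost is thus at most
$$
\max_e\sum_{k=1}^Ln_kK(w_k,y_e)\le2\max_e\sum_{k=1}^L2^{-k}\,Py_e(2^{-qk})\le4p\,L^{1/p}.
$$
The last step uses Hölder's inequality and
$$\sum_k2^{-qk}\big(Py_e(2^{-qk})\big)^q\le2\|Py_e\|_q^q\le2p^q,$$
which follows from the monotonicity of $Py_e$ and Hardy's inequality. By Lem. 2.2, $\mathcal B(\mu)\le4pL^{1/p}$.

**Lower bound on $\mathcal C_\alpha(\mu)$.** Inside the $k$-cell containing $\varepsilon$, let $h_k(t)$ be the distance from $t$ to the nearer pole. Outside this cell, let $h_k(t)=0$. Put $X=\sum_{k=1}^{L-1}2^kh_k$.

Across an edge $e$ of $\Gamma_L$, the function $h_k$ changes by at most $d(e)$. It changes only if $e$ and $\varepsilon$ lie in the same $k$-cell. Summing two geometric series gives
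$$
K(m,\Delta_eX)\le d(e)\sum_k2^k\min\{m,w_k\}\le C_q\,d(e)\,m^\alpha ,
$$
where $C_q$ depends only on $q$. By subadditivity along shortest paths, this bound holds for all pairs in $T$.

The position of $W$ along its $k$-cell is uniform on $2^{-L}\{0,\dots,2^{L-k}-1\}$. Hence, for $1\le k<L$,
$$\mathbb Eh_k(W)=2^{-k}/4,\qquad \mathbb Eh_k(W')=w_k2^{-k}/4 .$$
Since $w_k\le1/2$, the bias of $X$ is at least $(L-1)/8$. Inequality (4) now gives $\mathcal C_\alpha(\mu)\ge(L-1)/(16C_q)$.

The ratio $\mathcal C_\alpha(\mu)/\mathcal B(\mu)$ is therefore at least a positive multiple of $L^{1/q}$, with a constant depending only on $q$. Since $\ln|T|\le qL$, the proof of Theorem 6.1 is complete. ∎
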